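# A SHORT PROOF OF A STRONG WELL-POSEDNESS CRITERION FOR MULTI-VALUED VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Oveisiha's theorem on the equivalence of strong well-posedness and unique solvability for multi-valued variational-like inequalities. We assume only that the kernel $\eta$ is skew and that the operator and the limiting subdifferential are relaxed invariant monotone, with constants of positive sum. The proof subtracts two inequalities, following a classical argument that Sofonea and Xiao used for variational-hemivariational inequalities. It needs no convex hull and no selection theorem, and the continuity, affinity and lower semicontinuity hypotheses of the original theorem are dropped.

2020 *Mathematics Subject Classification:* 49K40; 49J40; 49J52

*Keywords:* variational-like inequality, strong well-posedness, relaxed invariant monotonicity, limiting subdifferential

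## 1. Introduction

Well-posedness in the sense of Tykhonov [8] asks that a minimization problem have exactly one solution and that all minimizing sequences tend to it. Goeleven and Mentagui [2] brought a notion of this kind to hemivariational inequalities, and Xiao, Yang and Huang [9] found conditions under which such an inequality is well-posed as soon as it is uniquely solvable. Oveisiha [6, Theorem 2] then obtained a criterion of this type for multi-valued variational-like inequalities. In that setting a kernel $\eta(x,y)$ replaces the difference $x-y$, and the limiting subdifferential of a lower semicontinuous function replaces Clarke's subdifferential.

In Oveisiha's problem the subgradient may depend on the test point. The proof in [6] begins by removing this dependence. It passes to a convex hull and applies a selection result, [6, Proposition 1], adapted from Giannessi and Khan [1], to obtain one functional that serves for all test points. This functional is then written as a convex combination, whose terms are estimated separately. We know of no other proof of the theorem in this generality.

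The closest related work is that of Sofonea and Xiao [7, Theorem 14], who proved the corresponding equivalence for variational-hemivariational inequalities. They test the exact inequality at an approximate solution, test the approximate inequality at the exact solution, and combine the two. This device is familiar from the classical theory of variational inequalities [3]. Their theorem concerns the kernel $x-y$ and the Clarke derivative of a locally Lipschitz function, so it does not contain Oveisiha's.

In this note we show that the same device proves Oveisiha's theorem in full. Each inequality is needed at just one test point, so the dependence of the subgradient on that point does no harm. The convexification, the selection and the decomposition can therefore be omitted, along with three of the hypotheses. The simplification is relative to [6]: the device itself is not new, and on problems already covered by [7] our argument is essentially the one given there. Section 2 collects the definitions. Section 3 contains the proof, which uses no auxiliary result, followed by examples concerning the hypotheses.

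## 2. Notations and preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. We fix mappings $A:X\to X^*$, $J:X\to\mathbb R$ and $\eta:X\times X\to X$, and an element $f\in X^*$. The kernel $\eta$ is *skew* if $\eta(y,x)=-\eta(x,y)$ for all $x,y\in X$.

**Definition 1** ([5]). Let $\Omega$ be a subset of a Banach space, $z\in\Omega$ and $\varepsilon\ge0$. A continuous linear functional $z^*$ is an *$\varepsilon$-normal* to $\Omega$ at $z$ if
$$\limsup_{w\to z,\ w\in\Omega}\frac{\langle z^*,w-z\rangle}{\|w-z\|}\le\varepsilon .$$
It is a *limiting normal* at $z$ if it is the weak\* limit of a sequence of $\varepsilon_k$-normals at points $z_k\in\Omega$, where $z_k\to z$ and $\varepsilon_k\downarrow0$. The *limiting subdifferential* $\partial_MJ(x)$ consists of all $\xi\in X^*$ such that $(\xi,-1)$ is a limiting normal to the epigraph of $J$ at $(x,J(x))$.

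**Definition 2** ([6]). A mapping $T:X\to2^{X^*}$ is *relaxed invariant monotone with constant* $a\in\mathbb R$ if
$$\langle v,\eta(x,y)\rangle+\langle u,\eta(y,x)\rangle\le-a\big(\|\eta(x,y)\|^2+\|\eta(y,x)\|^2\big)$$
whenever $x,y\in X$, $u\in T(x)$ and $v\in T(y)$. Single-valued operators are included as a special case.

*Remark 1.* For skew $\eta$, the inequality in Definition 2 reads
$$\langle u-v,\eta(x,y)\rangle\ge2a\|\eta(x,y)\|^2. \tag{2.1}$$

The multi-valued variational-like inequality of [6] is the following problem.

$MVLI(A,f,J)$: find $\bar x\in X$ such that
$$\forall x\in X\quad\exists\,\xi\in\partial_MJ(\bar x):\qquad\langle A\bar x-f+\xi,\eta(x,\bar x)\rangle\ge0. \tag{2.2}$$

**Definition 3** ([6]). A sequence $\{x_n\}\subset X$ is *approximating* if there are tolerances $\epsilon_n\downarrow0$ such that, for every $n$,
$$\forall x\in X\quad\exists\,\xi_n\in\partial_MJ(x_n):\qquad\langle Ax_n-f+\xi_n,\eta(x,x_n)\rangle\ge-\epsilon_n\|\eta(x,x_n)\|. \tag{2.3}$$

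**Definition 4** ([6]). The problem $MVLI(A,f,J)$ is *strongly well-posed* if it has exactly one solution $\bar x$ and $\|\eta(\bar x,x_n)\|\to0$ along every approximating sequence $\{x_n\}$.

## 3. Main results

The equivalence below is [6, Theorem 2], without the assumptions that $J$ be lower semicontinuous and that $\eta$ be continuous and affine in its second argument. The estimate is the one reached at the end of the proof in [6].

**Theorem 1.** *Let $\eta$ be skew, and let $A$ and $\partial_MJ$ be relaxed invariant monotone with constants $c$ and $\alpha$, where $c+\alpha>0$. Then $MVLI(A,f,J)$ is strongly well-posed if and only if it has a unique solution. Moreover, every solution $\bar x$ and every approximating sequence $\{x_n\}$ with tolerances $\epsilon_n$ satisfy*
$$\|\eta(\bar x,x_n)\|\le\frac{\epsilon_n}{2(c+\alpha)}. \tag{3.1}$$

*Proof.* Fix $n$ and put $d=\eta(x_n,\bar x)=-\eta(\bar x,x_n)$. Taking $x=x_n$ in (2.2) and $x=\bar x$ in (2.3), we obtain $\xi\in\partial_MJ(\bar x)$ and $\xi_n\in\partial_MJ(x_n)$ with
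$$\langle A\bar x-f+\xi,d\rangle\ge0,\qquad\langle Ax_n-f+\xi_n,d\rangle\le\epsilon_n\|d\|.$$
Subtract the first inequality from the second and apply (2.1) to $A$ and to $\partial_MJ$:
$$2(c+\alpha)\|d\|^2\le\langle Ax_n-A\bar x,d\rangle+\langle\xi_n-\xi,d\rangle\le\epsilon_n\|d\|.$$
This gives (3.1) if $d\neq0$, and (3.1) is trivial if $d=0$. Since $\epsilon_n\to0$, unique solvability implies strong well-posedness. The converse is part of Definition 4. □

*Remark 2.* The proof does not use Definition 1 or the completeness of $X$. Theorem 1 therefore holds in every real normed space, with $\partial_MJ$ replaced by any mapping $X\to2^{X^*}$ that is relaxed invariant monotone with constant $\alpha$. As in [6, Theorem 2], Condition C of Mohan and Neogy [4] is not assumed.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose also that $\eta(x,y)=0$ implies $x=y$. Then $MVLI(A,f,J)$ is strongly well-posed if and only if it has a solution.*

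*Proof.* Let $\bar x$ and $y$ be solutions. The constant sequence $x_n=y$ is approximating with $\epsilon_n=1/n$, so (3.1) gives $\eta(\bar x,y)=0$ and hence $y=\bar x$. Now apply Theorem 1. □

The selection result in [6] is stated for closed, bounded, convex sets, and it is applied there to the convex hull of $Ax_n-f+\partial_MJ(x_n)$. The first example shows that this set can be unbounded under the hypotheses of [6, Theorem 2]. Thus the step we have omitted would itself need further justification.

*Example 1.* Let $X=\mathbb R^2$, $f=0$ and
$$\eta\big((p,q),(p',q')\big)=(p-p',0),\qquad J(p,q)=\sqrt{|q|},\qquad A(p,q)=(p+s(p,q),0),$$
where $s(p,q)=-1$ for $p<0$, $s(0,0)=0$, and $s=1$ at all other points. The kernel is skew, continuous and affine in each argument, and $J$ is continuous. Since $p>p'$ implies $s(p,q)\ge s(p',q')$, the operator $A$ satisfies (2.1) with constant $c=\frac12$.

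As $J$ does not depend on $p$, all its limiting subgradients lie in $\{0\}\times\mathbb R$. Hence $\partial_MJ$ satisfies (2.1) with constant $\alpha=0$. For $q\ne0$ the set $\partial_MJ(p,q)$ contains the gradient of $J$. For each $t\in\mathbb R$ we have $\sqrt{|q|}\ge tq$ near $q=0$, so $\partial_MJ(p,0)=\{0\}\times\mathbb R$.

Problem (2.2) thus reduces to $p+s(p,q)=0$, whose only solution is the origin. By Theorem 1 it is strongly well-posed. However, for the approximating sequence $x_n=(0,0)$, the set $Ax_n-f+\partial_MJ(x_n)$ is a whole line.

The second example shows that (3.1) is sharp, and that positivity, skewness and uniqueness cannot be dropped from Theorem 1.

*Example 2.* In each case we take $J=0$, so that $\partial_MJ\equiv\{0\}$ and $\alpha=0$.

(1) *The constant is best possible.* Let $X=\mathbb R$, $\eta(x,y)=x-y$, $Ax=x$ and $f=0$. Then $c=\frac12$ and $\bar x=0$. The sequence $x_n=\epsilon_n=1/n$ is approximating and gives equality in (3.1).

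(2) *The condition $c+\alpha\ge0$ is not enough.* Let $X=\ell^2$, $\eta(x,y)=x-y$, $A(t_k)_{k\ge1}=(t_k/k)_{k\ge1}$ and $f=0$. Then (2.1) holds for $A$ with $c=0$, and $0$ is the only solution. The unit vectors $e_n$ form an approximating sequence because $\|Ae_n\|=1/n$, but $\|\eta(0,e_n)\|=1$.

(3) *Skewness cannot be omitted.* Let $X=\mathbb R$, $\eta\equiv1$, $Ax=-1-x^2$ and $f=-1$. Since $Ax+Ay\le-2$, Definition 2 holds for $A$ with $c=1$. Problem (2.2) reads $-\bar x^2\ge0$, so $0$ is its only solution. The sequence $x_n=0$ is approximating, but $\eta(0,x_n)=1$.

(4) *Existence does not imply uniqueness.* Let $X$, $\eta$ and $f$ be as in Example 1, and let $A(p,q)=(p,0)$. The hypotheses of Theorem 1 hold with $c=\frac12$, and the solution set is $\{0\}\times\mathbb R$.
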